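\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\fw}{\mathrm{fw}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\EOL}{\textsc{End-of-Line}}

\title{On Feedback Width for Graphical Games:\\
A Conditional Dichotomy for Approximate Nash Equilibria on Bounded-Degree Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which interaction graphs make approximate mixed Nash equilibria easy to compute. Discretization shows that small treewidth is sufficient. When influence is directed it is not necessary, even for strongly connected graphs, and we identify a parameter, \emph{feedback width}, that takes its place. There are three results. (1) Every graphical game has a well-supported $\epsilon$-Nash equilibrium on a polynomial-size grid whose support sizes, each reduced by one, are the vertex loads of a family of directed cycles. (2) For a fixed number of actions and any digraph on $n$ players, such an approximation guarantee can be achieved in time $(n/\epsilon)^{O(w+1)}$ times a polynomial in the input size, where $w$ is the feedback width. (3) On \emph{every} bounded-degree digraph of feedback width $w$, games with a sufficiently large constant number of actions encode, at constant accuracy and by a nonuniform reduction, all \EOL{} instances of size $w^{\Omega(1)}$. Suppose that \EOL{} instances of size $b$ require circuits of size $2^{b^{\Omega(1)}}$. Then a class of bounded-degree digraphs has a quasi-polynomial-time approximation scheme for every fixed number of actions if and only if, for every fixed number of actions, its feedback width is polylogarithmic.
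\end{abstract}

\section{Introduction}

Since Kearns, Littman, and Singh (2001), the standard way to exploit the graph of a \emph{graphical game (GG)} has been to put the mixed strategies on a grid and solve the resulting \emph{constraint satisfaction problem (CSP)}. Ortiz (2014) showed that a coarse grid suffices. He derived approximation schemes for bounded hypertree width and logarithmic treewidth, under restrictions on the numbers of actions and neighbors. He also asked whether non-uniform grids help when only one equilibrium is wanted, and whether sparse discretization can be combined with sparse supports.

Behind these questions is a more basic one: \emph{is the width of the CSP what really governs the difficulty of the game?} The CSP of a game always has a solution, for a topological reason that CSP algorithms do not use. This paper shows that the topological reason matters, and determines how much it matters for bounded-degree digraphs, up to quasi-polynomial running time.

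The starting point is a discretization in which different observers of one player use slightly different grids. A counting argument then forces the players who randomize onto directed cycles, with at most $m-1$ cycles through any player in an $m$-action game (Theorem~\ref{thm:disc}). Every other player follows a fixed rule. So an algorithm has to decompose only the part of the graph that one such family of cycles can influence. \emph{Feedback width} measures the size of the separators needed for that part, in the worst case over the family.

Small feedback width gives an algorithm, with no assumption on degrees (Theorem~\ref{thm:alg}). Large feedback width gives hardness on every bounded-degree digraph, for a suitable constant number of actions and constant accuracy (Theorem~\ref{thm:hard}). Under a subexponential circuit lower bound for PPAD, the two results characterize the bounded-degree classes that have a \emph{quasi-polynomial-time approximation scheme (quasi-PTAS)} for every fixed number of actions (Corollary~\ref{cor:dich}). No closure property of the class is assumed.

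Sections~\ref{sec:prelim} to~\ref{sec:hard} give the definitions and statements. The three theorems are proved in the appendices.

\section{Motivation}

\subsection{Graph Structure and Equilibria: What Is Known}

For CSPs of bounded arity, bounded treewidth is essentially the only restriction on the graph that gives tractability (Grohe, 2007). Marx (2013) treats unbounded arity. For \emph{pure} equilibria, Jiang and Safari (2010) proved the result closest to ours. Assuming FPT $\neq$ W[1], a recursively enumerable class of digraphs of bounded in-degree is tractable exactly when its treewidth is bounded after iterated removal of sinks. Lampis and Lu (2026) study the precise running times for pure equilibria at bounded width. Hardness there rests on the possibility that no pure equilibrium exists, so those arguments do not apply to mixed equilibria.

For mixed equilibria, there are approximation schemes for trees and for graphs of small width (Kearns et al., 2001; Daskalakis \& Papadimitriou, 2006; Ortiz, 2014; Ortiz \& Irfan, 2017). Exact equilibria are already PPAD-hard at bounded pathwidth (Elkind, Goldberg, \& Goldberg, 2006; Deligkas, Fearnley, \& Savani, 2020). Constant accuracy is PPAD-hard when the reduction may choose the graph (Rubinstein, 2018; Deligkas, Fearnley, Hollender, \& Melissourgos, 2022). We know of no earlier characterization of the tractable graph classes for approximate mixed equilibria.

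\subsection{``Why not treewidth?''}
\label{sec:examples}

Three families of strongly connected, bounded-degree digraphs show what a characterization has to explain. All three have treewidth $\Omega(n)$.
\begin{itemize}
\item[(a)] Direct a cubic bipartite expander from left to right. Add a balanced binary out-tree whose leaves are the left vertices, a balanced binary in-tree whose leaves are the right vertices, and an arc from the root of the in-tree to the root of the out-tree.
\item[(b)] In (a), attach a new directed $2$-cycle to every left vertex.
\item[(c)] Number a cubic Hamiltonian expander along a Hamiltonian cycle. Direct the edge $\{n,1\}$ from $n$ to $1$, and all other edges upward.
\end{itemize}
Family (a) has a quasi-PTAS for every fixed number of actions. Families (b) and (c) do not, under the hypothesis of Corollary~\ref{cor:dich}. Yet (b) differs from (a) only by pendant vertices, and both (a) and (c) become acyclic when one vertex is deleted.

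\subsection{Ideas Taken from Earlier Work}

Cycle covers appear in Datta's (2006) count of the totally mixed equilibria of generic GGs. Theorem~\ref{thm:disc} is a discrete relative of that observation, and needs no genericity. The algorithm uses the balanced-separator recursion of Robertson and Seymour (1986). Letting the decomposition depend on the solution is in the spirit of Marx (2013).

The reduction uses the bramble theorem of Masa\v{r}\'ik, Pilipczuk, Rz\k{a}\.zewski, and Sorge (2022). It also borrows reversible computation from Bennett (1973), planar fixed-point encodings from Chen and Deng (2009), repeated sampling from Daskalakis, Goldberg, and Papadimitriou (2009), the gate semantics of \textsc{Pure-Circuit} from Deligkas et al.\ (2022), and imitation payoffs as used by Babichenko (2016).

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basic Notation}

Let $G=(V,E)$ be a digraph without loops, and let $n=|V|$. If $(u,v)\in E$, then $u$ is a \emph{parent} of $v$. The \emph{neighborhood} $N_v$ consists of $v$ and its parents. The \emph{primal graph} joins two vertices when they lie in a common neighborhood. We say that $G$ has \emph{degree at most $\Delta$} if all in-degrees and out-degrees are at most $\Delta$, where $\Delta\ge1$. An undirected graph is a digraph with both orientations of each edge. We write $[k]=\{1,\dots,k\}$ and $\clip(z)=\min(1,\max(0,z))$.

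\subsection{Graphical Games and Solution Concepts}

\begin{definition}
An \emph{$m$-action graphical game} on $G$, with $m\geq2$, gives each player $v$ the action set $[m]$ and a rational payoff function $M_v:[m]^{N_v}\to[0,1]$.
\end{definition}

Payoffs are given as tables. The algorithm needs only exact expected payoffs, so it also accepts sums of tables, as in the graphical multi-hypermatrix games of Ortiz (2014), provided the total payoffs lie in $[0,1]$.

\begin{definition}
A joint mixed strategy $p$ is an \emph{$\epsilon$-Nash equilibrium} if no player gains more than $\epsilon$ in expectation by deviating. It is \emph{well-supported} if every action in $\supp(p_v)$ earns within $\epsilon$ of a best response, for every $v$.
\end{definition}

The PPAD-complete problem \EOL{} (Papadimitriou, 1994) takes circuits $S,P:\{0,1\}^\nu\to\{0,1\}^\nu$ with $P(0)=0\ne S(0)$. It asks for an $x$ with $P(S(x))\ne x$, or an $x\neq0$ with $S(P(x))\ne x$. The \emph{size} of an instance is the length of its encoding.

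\section{A Staggered Discretization Scheme}

Fix $\epsilon\in(0,1)$ and a game of degree at most $\Delta$. Put
\[
s=\lceil 2\Delta(m-1)/\epsilon\rceil,\qquad d=\Delta(m-1)+1 .
\]
A \emph{channel} from $u$ to $v$ is a triple $(u,v,a)$ with $(u,v)\in E$ and $a\in[m-1]$. Through it, $v$ observes the cumulative probability $F_u(a)=p_u(1)+\dots+p_u(a)$.

\begin{definition}
In a \emph{staggered discretization}, the channels leaving each player get distinct offsets in $[d-1]$. A channel with offset $o$ has the \emph{thresholds} $(l+o/d)/s$ for $l=0,\dots,s-1$. Its \emph{lower reading} is the number of its thresholds less than $F_u(a)$, and its \emph{upper reading} is the number that are at most $F_u(a)$. The channel is \emph{tied} if these differ. Otherwise their common value is its \emph{reading}.
\end{definition}

Suppose that each channel entering $v$ is given an integer $r_{u,v,a}\in\{0,\dots,s\}$. Player $v$ estimates $F_u(a)$ by $\max_{a'\le a}r_{u,v,a'}/s$. These estimates define a mixed strategy for each parent. Let $\br_v(r)$ be the smallest best response to those strategies.

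\section{Cyclic Discretization}

\begin{theorem}\label{thm:disc}
{\bf (Cyclic Discretization)} Every $m$-action GG of degree at most $\Delta$ has a well-supported $\epsilon$-Nash equilibrium $p$ with the following properties.
\begin{enumerate}
\item All probabilities are multiples of $1/(sd)$, where $sd=O(\Delta^2m^2/\epsilon)$.
\item There is a family of directed cycles, with repetitions allowed, such that each player $v$ lies on exactly $|\supp(p_v)|-1$ of them.
\item A player $v$ is pure if and only if no channel entering $v$ is tied. In that case $v$ plays $\br_v$ of its readings.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:disc}. With two actions, the players who randomize are covered by vertex-disjoint directed cycles consisting only of such players. Unlike the representation theorem of Ortiz (2014), Theorem~\ref{thm:disc} does not account for every equilibrium. In exchange it restricts the grid and the supports together, and it lets an algorithm \emph{deduce} the actions of pure players.

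\section{Algorithmic Implications}

\subsection{Feedback Width}

Call $U\subseteq V$ \emph{$t$-cyclic} if it is the vertex set of a family of directed cycles that uses each vertex at most $t$ times. For $K\subseteq V$, the \emph{live set} $L(U,K)$ consists of the vertices reachable from $U\setminus K$ in $G-K$, including $U\setminus K$ itself. The \emph{pieces} of a vertex set are the connected components of the subgraph that it induces in the primal graph.

\begin{definition}
Let $t\geq1$. The \emph{feedback width} $\fw_t(G)$ of a strongly connected digraph $G$ is the least $w$ with the following property. For every $t$-cyclic $U$ and every $X\subseteq V$, there is a set $K$ with $|K|\le w$ such that each piece of $L(U,K)$ contains at most $|X|/2$ vertices of $X$. For a general digraph, $\fw_t$ is the maximum over the subgraphs induced by its strong components.
\end{definition}

Replacing $L(U,K)$ by $V\setminus K$ gives the usual balanced-separator number of the primal graph. That number is at most the treewidth plus one, and the treewidth is at most linear in it (Robertson \& Seymour, 1986). This gives the first two of the following facts.
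\begin{itemize}
\item Feedback width is at most the primal treewidth plus one.
\item In a connected undirected graph of degree at most $\Delta$ with $n\geq2$, the set $V$ is $\Delta$-cyclic. So for $t\geq\Delta$, feedback width is within a constant factor of primal treewidth.
\item If $f$ vertices meet all directed cycles and no directed cycle is longer than $\ell$, then $\fw_t(G)\le tf\ell$. Indeed $|U|\le tf\ell$, and we may take $K=U$.
\end{itemize}
Thus family (a) of Section~\ref{sec:examples} has $\fw_t=O(t\log n)$. In family (b), take for $U$ the new $2$-cycles and for $X$ the left vertices. In family (c), take $U=X=V$. In both cases expansion gives $\fw_1=\Omega(n)$.

\subsection{Dynamic Programming with Propagation}

\begin{theorem}\label{thm:alg}
{\bf (Small Feedback Width)} A deterministic algorithm, given $\epsilon\in(0,1)$ and an $m$-action GG on any digraph $G$, computes a well-supported $\epsilon$-Nash equilibrium in time
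\[
(nm/\epsilon)^{O(m(w+1))}\cdot \mathrm{poly}(\text{input size}),\qquad w=\fw_{m-1}(G).
\]
It needs neither $w$ nor a decomposition as input.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. For fixed $m$, this is a fully polynomial-time approximation scheme when $w$ is bounded, and a quasi-PTAS when $w$ is polylogarithmic. The gain over earlier work comes from directed graphs. On undirected graphs of bounded degree, the treewidth algorithm of Ortiz (2014) is faster, because the base of its exponential does not involve $n$.

\section{The Converse: Every Wide Graph of Bounded Degree Is Hard}
\label{sec:hard}

\begin{theorem}\label{thm:hard}
{\bf (Large Feedback Width)} There is an absolute constant $\gamma>0$ such that, for all $\Delta$ and $t$, there are $m$, $\epsilon>0$ and $c>0$ with the following property. Let $G$ be any $n$-vertex digraph of degree at most $\Delta$. Every \EOL{} instance of size at most $c\,\fw_t(G)^\gamma$ can be turned into an $m$-action GG on $G$, each of whose $\epsilon$-Nash equilibria yields a solution of the instance. Both maps run in polynomial time, given $G$ and $\mathrm{poly}(n)$ bits of advice that do not depend on the instance.
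\end{theorem}

The proof is in Appendix~\ref{app:hard}. The obstacle is that $G$ may have no room for the wires of a circuit. In family (b), no directed path uses two expander arcs without passing through one particular vertex. So the reduction stores a guessed computation on the directed cycles, and checks it where paths from those cycles meet. A bounded number of global feedback signals turn the stored data into two counters of exponential range. The counters then address a two-dimensional fixed-point problem.

\begin{corollary}\label{cor:dich}
{\bf (Structural Dichotomy)} Assume that for some $\delta>0$ and all large $b$, every Boolean circuit solving the \EOL{} instances of size at most $b$ has size at least $2^{b^\delta}$. For any class $\mathcal C$ of digraphs of bounded degree, the following are equivalent.
\begin{enumerate}
\item For all fixed $m$ and $\epsilon>0$, an $\epsilon$-Nash equilibrium of an $m$-action GG on a graph in $\mathcal C$ can be computed in time $2^{\mathrm{polylog}(n)}$.
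\item For every fixed $t$, the graphs in $\mathcal C$ satisfy $\fw_t(G)\le\mathrm{polylog}(n)$.
\end{enumerate}
If the graphs are undirected, both are equivalent to polylogarithmic treewidth.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:alg} shows, without the assumption, that (2) implies (1). Conversely, fix $t$ and take $m,\epsilon,c$ from Theorem~\ref{thm:hard}. Let $G\in\mathcal C$ and $b=\lfloor c\,\fw_t(G)^\gamma\rfloor$. Composing the reduction with the algorithm in (1) gives a circuit of size $2^{\mathrm{polylog}(n)}$ for the instances of size at most $b$. Hence $b$ is bounded or $b^\delta\le\mathrm{polylog}(n)$.

The last sentence follows from the first two facts about feedback width, because at bounded degree the treewidths of a graph and of its primal graph agree up to a constant factor.
\end{proof}

The assumption is a nonuniform counterpart of the exponential-time hypothesis for PPAD (Babichenko, Papadimitriou, \& Rubinstein, 2016), with an arbitrary positive exponent $\delta$.

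\section{Concluding Remarks and Open Problems}

For bounded-degree undirected graphs, the CSP approach already reaches every class that has a quasi-PTAS for all fixed $m$, under the assumption of Corollary~\ref{cor:dich}. For directed graphs it has to be combined with propagation, and feedback width describes how far that combination, or any other method, can go. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:hard} uses a large constant number of actions. Which graph classes are tractable for two actions?
\item Theorem~\ref{thm:alg} allows unbounded degree, but Theorem~\ref{thm:hard} does not. What is the right parameter for graphical multi-hypermatrix games of unbounded degree?
\item Where is the boundary of polynomial time? In particular, at bounded degree, can $n^{O(w)}$ be replaced by $2^{O(w)}\mathrm{poly}(n)$ for fixed $m$ and $\epsilon$?
\item Can $\gamma$ be taken close to $1$?
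\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:disc}}
\label{app:disc}

Let $r$ assign a real number in $[0,s]$ to every channel, and let $r_v$ be its restriction to the channels entering $v$. Choose $\xi$ uniformly from $[0,1)$, add it to every coordinate of $r_v$, and round down. Let $p_v(r)$ be the distribution of $\br_v(\lfloor r_v+\xi\rfloor)$. This is continuous in $r$, because the roundings of $r_v$ and $r'_v$ differ with probability at most $\|r_v-r'_v\|_1$.

Map $r$ to the box whose sides are the intervals between the lower and upper readings of $p(r)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $r$. Put $p=p(r)$.

\paragraph{Equilibrium.} Each coordinate of $\lfloor r_v+\xi\rfloor$ is the lower or the upper reading of its channel $(u,v,a)$, so it is within $1$ of $sF_u(a)$. As $F_u$ is nondecreasing, each estimate of $F_u(a)$ is correct within $1/s$. Each estimated strategy is therefore within $(m-1)/s$ of the true one in total variation. So all expected payoffs of $v$ are estimated within $\Delta(m-1)/s\le\epsilon/2$, and every action in $\supp(p_v)$ is an $\epsilon$-best response.

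\paragraph{Counting.} Call a channel \emph{fractional} if its coordinate of $r$ is not an integer. For every $v$,
\begin{equation}\label{eq:count}
\#\{\text{fractional, leaving }v\}\le\#\{\text{tied, leaving }v\}\le|\supp(p_v)|-1\le\#\{\text{fractional, entering }v\}.
\end{equation}
The first inequality holds because fractional channels are tied. For the second, $F_v$ takes exactly $|\supp(p_v)|-1$ distinct values in $(0,1)$. Each tied channel leaving $v$ has one of them as a threshold, and these channels have disjoint threshold sets. For the third, as $\xi$ increases, each fractional coordinate of $\lfloor r_v+\xi\rfloor$ changes once and no other coordinate changes.

Summed over $v$, the two ends of (\ref{eq:count}) are equal. So equality holds throughout, for every $v$.

Equality in the middle says that every value of $F_v$ in $(0,1)$ is a threshold, which proves (1). The fractional channels form a directed multigraph in which $v$ has in-degree and out-degree $|\supp(p_v)|-1$. Decomposing it into cycles proves (2). Equality on the left says that the tied channels are exactly the fractional ones. Together with equality on the right, this proves (3). \qed

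\section{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

Solve the strong components in topological order, fixing the strategies already found. Later components do not affect earlier payoffs, and a one-player component plays a best response. So assume that $G$ is strongly connected and $n\ge2$.

Consider the CSP whose variables are the strategies $p_v$ on the grid of Theorem~\ref{thm:disc}. It has one constraint on each $N_v$, saying that every action in $\supp(p_v)$ is an $\epsilon$-best response.

\paragraph{The algorithm.} A \emph{seed} is an assignment of grid strategies to at most $3w+3$ players. To \emph{propagate} it, repeat the following step while possible. If $v$ is unassigned, all its parents are assigned, and no channel entering $v$ is tied, then assign to $v$ the pure strategy $\br_v$ of its readings. The result does not depend on the order of the steps.

Each piece $C$ of the set left unassigned defines a \emph{task}. The task consists of $C$ and the propagated values on $\partial C$, the set of primal neighbors of $C$ outside $C$. A solution of the task is an assignment to $C$ that, with those values, satisfies every constraint meeting $C$. The empty seed gives the task with $C=V$.

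Run $n$ rounds. In each round, for every unsolved task on a set $C$ and every seed, form a candidate as follows. Propagate the seed and use its values on $C$. Fill each unassigned piece contained in $C$ with the stored solution of its task, if there is one. Store the candidate if it is complete and solves the task.

There are $(nm/\epsilon)^{O(m(w+1))}$ seeds and tasks, which gives the running time. Since every stored solution is verified, we may try $w=0,1,2,\dots$ in turn. It remains to prove success for $w=\fw_{m-1}(G)$.

\paragraph{What propagation finds.} Let $p^*$ be given by Theorem~\ref{thm:disc}, and let $U_0$ be its set of non-pure players. For $K\subseteq V$, let $R(K)$ be the set of vertices reachable in $G-K$ from $U_0\setminus K$ or from a directed cycle of $G-K$. This set shrinks as $K$ grows.

\begin{claim}\label{cl:prop}
Propagating $p^*|_K$ assigns exactly the players outside $R(K)$, and gives them their strategies in $p^*$.
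\end{claim}
\begin{proof}
By Theorem~\ref{thm:disc}(3) and induction, every step assigns a pure player its strategy in $p^*$. Each vertex of $R(K)$ is non-pure or has a parent in $R(K)$, so none of them can be the first in $R(K)$ to be assigned. The vertices outside $K\cup R(K)$ are pure, induce an acyclic graph, and have no parent in $R(K)$. So they are assigned in topological order.
\end{proof}

Add to $U_0$ a maximal family of disjoint cycles of $G-U_0$. The resulting set $U$ is $(m-1)$-cyclic and meets every cycle. Hence $R(K)\subseteq L(U,K)$ for all $K$.

\begin{claim}
If $|K|\le2w+2$ and $C$ is a piece of $R(K)$, then the task $(C,p^*|_{\partial C})$ is solved within $|C|$ rounds.
\end{claim}
\begin{proof}
We use induction on $|C|$. Apply the definition of feedback width to $U$ and $X=K$, and add one vertex of $C$ to the separator. We obtain a set $K'$ that meets $C$, has $|K'|\le w+1$, and leaves at most $w+1$ vertices of $K$ in each piece of $R(K')$.

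Consider the seed $p^*|_{K\cup K'}$. Let $C'$ be a piece of $R(K\cup K')$ that meets $C$. Then $C'\subsetneq C$. Let $B$ be the piece of $R(K')$ containing $C'$, and put $K''=K'\cup(K\cap B)$, so that $|K''|\le2w+2$.

Any path or cycle witnessing that a vertex of $B$ lies in $R(K')$ is contained in $B$. It therefore avoids $K$ exactly when it avoids $K\cap B$. Thus $R(K'')\cap B=R(K\cup K')\cap B$. As $R(K'')\subseteq R(K')$, it follows that $C'$ is a piece of $R(K'')$. By induction, the task $(C',p^*|_{\partial C'})$ is solved within $|C|-1$ rounds.

By Claim~\ref{cl:prop}, the candidate from this seed uses such solutions on the pieces $C'$, and $p^*$ on the rest of $C$. A constraint meeting $C$ meets at most one piece $C'$. If it meets one, the solution for that piece satisfies it. Otherwise $p^*$ does.
\end{proof}

Taking $K=\emptyset$ and $C=V$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}
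\label{app:hard}

We work in a strong component that attains $w=\fw_t(G)$, and call it $G$. Its players ignore outside parents, and all other players have constant payoffs. In this appendix \emph{bounded} means bounded in terms of $\Delta$ and $t$, and implicit constants may depend on these two numbers. By taking $c$ small, we may assume that $w$ is large. Fix an \EOL{} instance $(S,P)$ of size $b\le cw^\gamma$, where $\gamma=1/49$.

\subsection{Networks}

A \emph{network} is a set of \emph{signals} with values in $[0,1]$. Each signal $z$ has a \emph{gate} $f(z_1,\dots,z_j)$, where the $z_i$ are signals. The gates come from a fixed finite set of continuous, piecewise-linear functions into $[0,1]$ with rational coefficients. An assignment is a \emph{solution} if
\[
z=f(z_1,\dots,z_j)\quad\text{whenever}\quad f(z_1,\dots,z_j)\in\{0,1\}.
\]
Nothing is required in other cases. The gates $\min$, $\max$ and $1-z$ evaluate Boolean circuits correctly on Boolean inputs.

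A network is \emph{laid on $G$} if its signals are hosted at vertices, boundedly many at each, every argument is hosted at the same vertex or at a parent, and no cycle of dependencies stays within one vertex.

\begin{lemma}\label{lem:game}
{\bf (Networks as Games)} There are constants $m$ and $\epsilon>0$ such that a network laid on $G$ can be turned into an $m$-action GG on $G$, each of whose $\epsilon$-Nash equilibria yields a solution. Both maps take polynomial time.
\end{lemma}
\begin{proof}
Let $\chi(z)=\clip(2z-1/2)$. It suffices to satisfy all equations $\zeta=f(\chi(\zeta_1),\dots,\chi(\zeta_j))$ within $1/4$, because the values $z=\chi(\zeta)$ then form a solution.

Pad so that each vertex hosts $\ell$ signals. Evaluating the equations at $v$ in order defines a map $\Phi_v$ from the parents' vectors to $[0,1]^\ell$, with bounded Lipschitz constant. Give $v$ the actions $\{0,1/g,\dots,1\}^\ell$ and the payoff $1-\|a_v-\Phi_v(a)\|_2^2/\ell$. Up to a term that $v$ cannot affect, the expected payoff of $a_v$ is $-\|a_v-\mathbb E\Phi_v(a)\|_2^2/\ell$. So in an $\epsilon$-Nash equilibrium,
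\[
\mathbb E\|a_v-\mathbb E\Phi_v(a)\|_2^2\le\eta^2,\qquad\text{where }\eta^2=\ell\epsilon+\ell/g^2 .
\]
Put $\zeta_v=\mathbb E a_v$. Both $\|\zeta_v-\mathbb E\Phi_v(a)\|_2$ and $\mathbb E\|a_v-\zeta_v\|_2$ are at most $\eta$. The Lipschitz and degree bounds give $\|\zeta_v-\Phi_v(\zeta)\|_2=O(\eta)$, so each equation holds within $O(\eta)$. Choose $g$ large and $\epsilon$ small.
\end{proof}

\subsection{Patches}

A \emph{bramble} in a digraph is a family of strongly connected subgraphs, any two of which share a vertex or are joined by arcs in both directions. We use two published facts about a digraph $D$.
\begin{itemize}
\item A \emph{haven of order $h$} chooses a strong component of $D-Y$ for every vertex set $Y$ with $|Y|<h$, in such a way that enlarging $Y$ can only shrink the chosen component. If $D$ has one, its directed treewidth is at least $h-1$ (Johnson, Robertson, Seymour, \& Thomas, 2001).
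\item There is a function $h(k)=O(k^{48}\log^{13}k)$ such that directed treewidth at least $h(k)$ guarantees a bramble with at least $k$ members, in which each vertex lies in at most $8$ members (Masa\v{r}\'ik et al., 2022).
\end{itemize}

Choose a $t$-cyclic $U$ and a set $X$ such that, whenever $|K|<w$, some piece of $L(U,K)$ contains more than half of $X$. Add to $U$ a maximal family of disjoint cycles of $G-U$. This preserves both properties, and now $U$ meets every cycle.

\begin{lemma}\label{lem:patch}
{\bf (Patches)} There are $k=\Omega(w^{1/49})$ sets $H_1,\dots,H_k\subseteq U$, called \emph{patches}, and a relation ``$v$ \emph{sees} $u$'' between vertices and patch vertices, with the following properties. Call two patch vertices \emph{close} if some vertex sees both.
\begin{enumerate}
\item Each vertex lies in at most $16$ patches. Each patch is connected under closeness. Any two patches have a \emph{contact}, meaning a close pair with one vertex in each.
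\item Each vertex sees boundedly many vertices, and each patch vertex sees itself. An acyclic network laid on $G$ can deliver boundedly many bits from every patch vertex to all vertices that see it.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ have vertices $v^+$ and $v^-$ for $v\in V$. Its arcs are $u^+\to v^+$ and $v^-\to u^-$ for $(u,v)\in E$, then $v^+\to v^-$ for all $v$, and finally $u^-\to u^+$ for $u\in U$.

Let $Y\subseteq V(D)$ satisfy $(\Delta+1)|Y|<w$. Let $K_0$ be its projection to $V$, and put $K=\bigcup_{v\in K_0}N_v$. As $|K|<w$, some piece $C$ of $L(U,K)$ contains more than half of $X$. We show that all $v^+$ with $v\in C$ lie in one strong component of $D-Y$.

If $v\in L(U,K_0)$, we can go in $D-Y$ from $v^-$ to some $u^-$ with $u\in U$, switch to $u^+$, and continue to $v^+$. So $v^+$ and $v^-$ are strongly connected. If moreover $(v,v')\in E$ and $v'\notin K_0$, then $v'\in L(U,K_0)$, and the copies of $v$ and $v'$ are all strongly connected. Finally, if two vertices of $C$ lie in $N_{v'}$, then $v'\notin K_0$, so the copies of both are strongly connected to those of $v'$.

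Thus $D-Y$ has a strong component containing more than half of $\{v^+:v\in X\}$. These components form a haven of order $\Omega(w)$. We obtain a bramble with $k=\Omega(w^{1/49})$ members, using each vertex at most $8$ times. No member is a single vertex, because $k$ is large and $D$ has bounded degree.

Let $B$ be the projection of a member to $V$. Then $G[B]$ is weakly connected, and every $v\in B$ is reachable in $G[B]$ from $B\cap U$. To see the latter, walk inside the member, backward from $v^+$ or forward from $v^-$. The walk moves through ancestors of $v$ until it changes layer, which happens at a vertex of $U$, or closes a cycle, which meets $U$.

The patch is $B\cap U$. Cover $B$ by a forest of out-trees in $G[B]$ whose roots are the vertices of $B\cap U$, and let each vertex \emph{carry} its root. A vertex lies in at most $16$ projections, so it carries at most $16$ roots. It sees whatever it or one of its parents carries. Copying along the forests gives (2). The head of an arc sees the roots carried by both ends, and any two projections intersect or are joined by an arc. This gives (1).
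\end{proof}

The advice consists of the strong component, the cycles covering $U$, and these forests.

\subsection{A Flow That Changes One Cell at a Time}

A \emph{cell} is a variable located at a patch vertex. It is blank or holds one of at most four other symbols. We use two registers $A$ and $B$ of $\nu$ cells each. The cells $A_j$ and $B_j$ hold bits and are located at one vertex of $H_j$. Fix $v_0\in H_1$.

A \emph{track} for a circuit $f$, from source $A$ to target $B$, is a list of new cells that starts and ends at $v_0$. Each has a rule prescribing a pair of bits. The first rule is constant. Every later cell is of one of two kinds:
\begin{itemize}
\item it is close to the previous cell, and its rule reads only that cell; or
\item it is at the same vertex as the previous cell, and its rule reads that cell and one earlier cell or source cell at a close vertex.
\end{itemize}
Also, for each $j$, a designated cell located with $B_j$ receives the $j$th bit of $f(A)$.

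Tracks exist with boundedly many cells at each vertex. Rewrite $f$ with fan-in and fan-out at most two, using $O(b)$ nodes. Assign $H_j$ to the $j$th input and the $j$th output, and a separate patch to each other node. There are enough patches if $c$ is small. Fix a contact for each pair of patches, using a repeated vertex when the two coincide.

A walker carries two bits and leaves a cell at every step. It treats the nodes in topological order, entering the patch of each through a contact. There it collects its arguments, from contacts or from the source register, and computes the node's value. It then takes that value to the contacts with the node's consumers, or to the target register. Finally it returns to $v_0$. Each node costs boundedly many simple paths in its patch, which gives the bound.

Build four tracks:
\[
W_1:\ S\text{ from }A\text{ to }B,\qquad W_2:\ P\text{ from }B\text{ to }A,\qquad
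W_3:\ \mathrm{id}\text{ from }B\text{ to }A,\qquad W_4:\ \mathrm{id}\text{ from }A\text{ to }B.
\]
Call $W_1,W_2$ partners, and likewise $W_3,W_4$. \emph{Program} $\Pi_i$ starts with a bit string in the source of $W_i$ and all other cells blank. It writes the cells of $W_i$ one at a time, and writes each target cell immediately after its designated cell. It then writes the cells of the partner track. A \emph{state} of $\Pi_i$ is any assignment to all cells that occurs in such a run. Within $\Pi_i$, a state has at most one successor and at most one predecessor.

The construction has the following \emph{locality property}. For each cell written by a program, one vertex sees the locations of that cell, of the cell written just before it, and of the cells that its rule reads.

Let $\Sigma(x,y)$ be the assignment with $A=x$ and $B=y$, with $W_1$ filled from $x$ and $W_2$ filled from $y$, and with everything else blank. Then $\Pi_1$ leads from $A=x$ to $\Sigma(x,S(x))$, and $\Pi_2$ leads from $B=y$ to $\Sigma(P(y),y)$. Programs $\Pi_3$ from $B=x$ and $\Pi_4$ from $A=x$ end in the same state.

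Send a unit of flow forward along every run of $\Pi_1$ and $\Pi_3$, and backward along every run of $\Pi_2$ and $\Pi_4$. The contributions cancel at all initial states, and at the final states of $\Pi_3$ and $\Pi_4$. So the net outflow vanishes except at the assignments $\Sigma(x,y)$, where it equals
\[
\mathbf 1[x=P(y)]-\mathbf 1[y=S(x)] .
\]
It is $1$ at $\Sigma(0,0)$. If it is nonzero at any other $\Sigma(x,y)$, then $x$ or $y$ solves the instance.

\subsection{Drawing the Flow in a Square}
\label{app:square}

\paragraph{Ordering the cells.} Fix a root of $G$, a spanning out-tree from it, and a spanning in-tree to it. Call the cycles covering $U$ \emph{rings}. Give each ring a \emph{start} vertex other than the root. Order the rings by the preorder of their starts in the out-tree. Assign each cell to a ring through its location. Order the cells first by ring, and then along the ring from its start. Ties are broken arbitrarily. Let $r$ be the number of cells.

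\paragraph{Gray code.} Put $q=37$. For each cell, encode its symbols by distinct \emph{even} digits in $\{0,\dots,q-1\}$, so that $\Sigma(0,0)$ becomes the zero string. Order digit strings by their first digit $e$, and then recursively by the remainder, in reverse if $e$ is odd. Since $q$ is odd, induction gives the following.
\begin{itemize}
\item[(G1)] The first string has all digits $0$, and the last has all digits $q-1$. The strings $\alpha\,(e-1)\,\beta$ and $\alpha\,e\,\beta$ are adjacent if $e$ is even and all digits of $\beta$ are $0$, or if $e$ is odd and all digits of $\beta$ are $q-1$.
\item[(G2)] Two strings compare lexicographically if one of them has only even digits.
\end{itemize}
Identify the strings of length $r$ with $0,\dots,Q-1$ in this order, where $Q=q^r$.

\paragraph{The phase.} Divide $[0,Q]^2$ into \emph{tiles} $(\sigma,\tau)=[\sigma,\sigma+1]\times[\tau,\tau+1]$. Route each program step $\rho\to\rho'$ from tile $(\rho,\rho)$ horizontally to $(\rho',\rho)$, and then vertically to $(\rho',\rho')$. Send that step's flow, $+1$ or $-1$, along this route. Each program has at most one segment in each row and each column. So at most $4$ units cross any side of a tile, and nothing crosses the boundary of the square.

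Give each lattice point $(i,j)$ a \emph{phase} in $\mathbb Z/4\mathbb Z$:
\[
0\text{ at }(0,0),\qquad 1\text{ if }i>0=j,\qquad 2\text{ if }i,j>0,\qquad 3\text{ if }i=0<j .
\]
Define the \emph{increment} of an oriented unit segment as follows. Take the element of $\{-1,0,1\}$ congruent to the change of phase, and subtract four times the net flow crossing the segment from its left to its right. Increments have absolute value at most $17$. Their counterclockwise sum around a tile is
\[
4\cdot\mathbf 1[\text{the tile is }(0,0)]-4\cdot(\text{net outflow of the tile}).
\]
Call a tile \emph{singular} if this sum is nonzero. Tile $(0,0)$ is not singular. So every singular tile is a diagonal tile whose string encodes a solution of the instance.

On a nonsingular tile, lift the four corner phases to integers whose differences are the increments, and interpolate bilinearly. Modulo $4$, these functions agree on shared sides and corners. They define a phase $\varphi$, with values in $\mathbb R/4\mathbb Z$, on the union of the nonsingular tiles. Let $\bar\varphi=\lfloor\varphi+1/2\rfloor$ modulo $4$, and define two \emph{labels}
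\[
\ell_1=\mathbf 1[\bar\varphi\in\{3,0\}],\qquad \ell_2=\mathbf 1[\bar\varphi\in\{0,1\}] .
\]
On the left, right, bottom and top sides of the square, $\varphi$ lies in $[3,4]$, $[1,2]$, $[0,1]$ and $[2,3]$ respectively. Hence, wherever the labels are defined,
\begin{equation}\label{eq:boundary}
\ell_i=1\text{ if the $i$th coordinate is }0,\qquad \ell_i=0\text{ if the $i$th coordinate is }Q .
\end{equation}

\paragraph{Sample points.} Append one more cell at the end of the last ring. A string of length $r+1$ has position $q\sigma+a$ in the Gray order, where $\sigma$ is its prefix and $0\le a<q$. Give it the \emph{coordinate} $\sigma+a/(q-1)$. The number $a$ is determined by the last digit and the parity of the digit sum of $\sigma$. A \emph{sample} is a pair of such strings. It names a tile and a point in that tile.

\begin{claim}\label{cl:label}
Consider samples that name nonsingular tiles. Suppose that their first strings are pairwise equal or adjacent, and likewise their second strings. Then one of the two labels is constant on their points.
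\end{claim}
\begin{proof}
Adjacent strings either have the same prefix and coordinates $1/36$ apart, or have different prefixes and the same coordinate. So any two of the points lie in a common nonsingular tile, and differ by at most $1/36$ in each coordinate. Their phases differ by at most $2\cdot17/36<1$. The values of $\bar\varphi$ are therefore pairwise equal or adjacent in $\mathbb Z/4\mathbb Z$, so they lie in one adjacent pair. On each adjacent pair, one label is constant.
\end{proof}

\subsection{Counters and Comparisons}

We now build the network. A signal is relayed along an arc by an identity gate. Through the in-tree, the root can compute the OR, AND or parity of bits hosted throughout $G$, boundedly many at each vertex.

A \emph{thermometer} has an input $\lambda$ at the root. Its outputs $\theta_1,\theta_2,\dots$, called \emph{taps}, are at the ring starts, boundedly many for each ring, and are numbered in ring order. In every solution:
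\begin{itemize}
\item[(T1)] if $\lambda\in\{0,1\}$, then all taps equal $\lambda$;
\item[(T2)] if $i<j$, then $\theta_i=0$ or $\theta_j=1$.
\end{itemize}
To build it, let each vertex of the out-tree split its incoming signal $z$ into the signals $\clip(hz-h+i)$ for $i\in[h]$. These go first to its own taps and then to its children, in order, so $h$ is bounded. Each split has both properties. Property (T2) follows by considering the split at which the two taps separate.

\begin{lemma}\label{lem:prefix}
{\bf (Prefix Test)} Suppose that each cell has a signal, its \emph{mark}. There is a network laid on $G$ such that, in every solution with Boolean marks, each cell receives the bit saying whether some earlier cell is marked.
\end{lemma}
\begin{proof}
A pass around ring $j$ tells each cell whether an earlier cell of that ring is marked. It also returns to the start the OR $a_j$ of the ring's marks. Take a thermometer with taps $\theta'_1,\theta_1,\theta'_2,\theta_2,\dots$, two for each ring. Compute its input through the in-tree as
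\[
\lambda=\max_j\min(a_j,1-\theta_j).
\]
If no ring is marked, all taps are $0$. Otherwise let $j$ be the first marked ring. If $\theta_j=0$, then $\lambda=1$, contradicting (T1). If $\theta_j=1$, then all later taps are $1$ and $\lambda=0$, again contradicting (T1). So $0<\theta_j<1$. By (T2), all earlier taps are $0$ and all later taps are $1$.

In both cases, $\theta'_i$ is the bit saying whether a ring before ring $i$ is marked. Send it around ring $i$.
\end{proof}

Split $[0,1]$ into $2q-1$ closed intervals of equal length, named $I_0,J_1,I_1,\dots,J_{q-1},I_{q-1}$ from left to right. A value in $I_e$ will stand for the digit $e$, and a value in $J_e$ for a transition between $e-1$ and $e$.

\begin{lemma}\label{lem:counter}
{\bf (Counter)} There is a network laid on $G$ with an input $\lambda$ at the root and a value $\omega_i$ at each of the $r+1$ cells, such that in every solution:
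\begin{enumerate}
\item if $\lambda\in\{0,1\}$, then every $\omega_i$ equals $\lambda$;
\item if $\omega_i\in J_e$, then $\omega_{i'}=e\bmod2$ for all $i'>i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be the piecewise-linear function with $Z(0)=0$, $Z(1)=1$, and $Z=e\bmod2$ on $J_e$. Drive two thermometers by $\clip(2\lambda-1)$ and $\clip(1-2\lambda)$, with taps $\theta_j^+$ and $\theta_j^-$ for ring $j$. At least one of the two thermometers is identically $0$.

Send a signal once around ring $j$. Each cell takes the arriving value as its $\omega_i$ and passes on $Z(\omega_i)$. Let $z_j$ be the value that returns to the start. The gate of the entering signal is
\[
\clip(1-z_j+\theta_j^+-\theta_j^-).
\]
If $\theta_j^+=1$, then $\theta_j^-=0$, so the entering signal and all values on the ring are $1$. Likewise, if $\theta_j^-=1$, they are all $0$. This gives (1).

Now let $\omega_i\in J_e$, with cell $i$ on ring $j$. The entering signal of this ring is not Boolean, since otherwise $\omega_i$ would be. All later values on the ring, including $z_j$, equal $e\bmod2$. If $z_j=1$, then $\theta_j^+\ne0$, since otherwise the entering signal would be $0$. By (T2), every later ring has $\theta^+=1$, so all its values are $1$. If $z_j=0$, then similarly $\theta_j^-\neq0$, and all values on later rings are $0$.
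\end{proof}

\subsection{Closing the Loop}

Use two counters, with inputs $\lambda_1$ and $\lambda_2$, and five separate \emph{readers}. For each counter value $\omega_i$ and each $e$, reader $h\in[5]$ has a gate that rises from $0$ to $1$ as $\omega_i$ crosses the $h$th fifth of $J_e$. The reader is \emph{good} if no counter value lies in the interior of one of its fifths. In that case all these signals are Boolean, and counting the ones gives a digit for each cell and each counter. So a good reader holds a sample.

By Lemma~\ref{lem:counter}(2), each counter has at most one value in $\bigcup_eJ_e$. Hence at least three readers are good. By the same statement and (G1), the strings that good readers obtain from one counter are equal or adjacent.

\begin{claim}\label{cl:eval}
Each reader can be extended by a network laid on $G$ with two outputs at the root. If the reader is good and its sample names a nonsingular tile, these outputs are the labels of its point.
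\end{claim}
\begin{proof}
Let $(\sigma,\tau)$ be the tile. The labels are a fixed function of boundedly many bits, which encode the following.
\begin{itemize}
\item[(i)] The two last digits, the parities of the digit sums of $\sigma$ and $\tau$, and whether $\sigma$ and $\tau$ are zero.
\item[(ii)] For each program, whether $\tau$ is a state with a successor $\tau'$, and if so, how $\sigma$ compares with $\tau$ and with $\tau'$.
\item[(iii)] For each program, whether $\sigma$ is a state with a predecessor $\sigma'$, and if so, how $\tau$ compares with $\sigma$ and with $\sigma'$.
\end{itemize}
Indeed, (ii) determines the flow across the vertical sides of the tile, and (iii) the flow across its horizontal sides. The in-tree computes (i). By (G2), all comparisons in (ii) and (iii) are lexicographic.

Mark the cells where $\sigma$ and $\tau$ differ. Lemma~\ref{lem:prefix} gives each cell a \emph{flag} saying whether they differ earlier, and so identifies the first difference. A second application, with that mark removed, identifies the second difference. The in-tree tells the root whether each of these exists, and its sign. By Lemma~\ref{lem:patch}(2), each vertex receives the digits and flags of the cells at the locations it sees.

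A string is a state of a given program exactly when all the following tests pass. The source cells hold bits. The cells that are neither in the source nor written by the program are blank. Each cell written by the program is either blank, or obeys its rule and is first or follows a nonblank cell. By the locality property, one vertex can perform each test, and each vertex gets boundedly many tests. The in-tree computes their conjunction.

If $\tau$ is a state, its successor changes the first blank cell $i$ of the program, if there is one, to a digit $e\ne\tau_i$. The vertex that tests cell $i$ can recognize this and compute $e$. It reports that it has done so, together with $e$, $\sigma_i$ and the flag of $i$. All other tests report zeros, and the in-tree combines the reports by OR. The root then compares $\sigma$ with $\tau'$ as follows.
\begin{itemize}
\item If the flag is set, the first difference between $\sigma$ and $\tau$ decides.
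\item If it is not set and $\sigma_i\ne e$, the sign of $\sigma_i-e$ decides.
\item Otherwise $i$ is the first difference between $\sigma$ and $\tau$. The second difference decides, and $\sigma=\tau'$ if there is none.
\end{itemize}
This gives (ii). For (iii), exchange the roles of $\sigma$ and $\tau$, and use the last nonblank cell of the program, which the predecessor makes blank.
\end{proof}

Finally, let the gate of $\lambda_i$ be the median of the five readers' $i$th outputs. The whole network hosts boundedly many signals at each vertex, because each vertex lies on at most $t$ rings. Every cycle of dependencies uses the closing arc of a ring or an arc of the out-tree, because no ring starts at the root. So the network is laid on $G$, and Lemma~\ref{lem:game} turns it into a game.

Take the solution given by an $\epsilon$-Nash equilibrium, and suppose that no good reader names a singular tile. By Claims~\ref{cl:label} and~\ref{cl:eval}, there is an $i$ such that all good readers output the same value of $\ell_i$. There are at least three good readers, so $\lambda_i$ equals that value. If it is $1$, then by Lemma~\ref{lem:counter}(1) and (G1) their points have $i$th coordinate $Q$. If it is $0$, that coordinate is $0$. Both cases contradict (\ref{eq:boundary}).

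So some good reader names a singular tile. Decoding the registers of the good readers and testing their contents gives a solution of the \EOL{} instance. Given the advice, every step of the construction and of the decoding takes polynomial time. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 63(4).
\item Babichenko, Y., Papadimitriou, C., \& Rubinstein, A. (2016). Can almost everybody be almost happy? In \emph{ITCS}. arXiv:1504.02411.
\item Bennett, C. H. (1973). Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17(6).
\item Chen, X., \& Deng, X. (2009). On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science}, 410(44).
\item Daskalakis, C., Goldberg, P. W., \& Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1).
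\item Daskalakis, C., \& Papadimitriou, C. H. (2006). Computing pure Nash equilibria in graphical games via Markov random fields. In \emph{EC}.
\item Datta, R. S. (2006). Polynomial graphs with applications to graphical games, extensive-form games, and games with emergent node tree structures. Preprint.
\item Deligkas, A., Fearnley, J., Hollender, A., \& Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}. arXiv:2209.15149.
\item Deligkas, A., Fearnley, J., \& Savani, R. (2020). Tree polymatrix games are PPAD-hard. In \emph{ICALP}. arXiv:2002.12119.
\item Elkind, E., Goldberg, L. A., \& Goldberg, P. W. (2006). Nash equilibria in graphical games on trees revisited. In \emph{EC}.
\item Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{Journal of the ACM}, 54(1).
\item Jiang, A. X., \& Safari, M. (2010). Pure Nash equilibria: Complete characterization of hard and easy graphical games. In \emph{AAMAS}. arXiv:1002.1363.
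\item Johnson, T., Robertson, N., Seymour, P. D., \& Thomas, R. (2001). Directed tree-width. \emph{Journal of Combinatorial Theory, Series B}, 82(1).
\item Kearns, M., Littman, M. L., \& Singh, S. (2001). Graphical models for game theory. In \emph{UAI}.
\item Lampis, M., \& Lu, Y. (2026). Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627.
\item Marx, D. (2013). Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{Journal of the ACM}, 60(6).
\item Masa\v{r}\'ik, T., Pilipczuk, M., Rz\k{a}\.zewski, P., \& Sorge, M. (2022). Constant congestion brambles in directed graphs. \emph{SIAM Journal on Discrete Mathematics}, 36(2).
\item Ortiz, L. E. (2014). On sparse discretization for graphical games. arXiv:1411.3320.
\item Ortiz, L. E., \& Irfan, M. T. (2017). Tractable algorithms for approximate Nash equilibria in generalized graphical games with tree structure. In \emph{AAAI}. See also arXiv:1602.05237.
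\item Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48(3).
\item Robertson, N., \& Seymour, P. D. (1986). Graph minors. II. Algorithmic aspects of tree-width. \emph{Journal of Algorithms}, 7(3).
\item Rubinstein, A. (2018). Inapproximability of Nash equilibrium. \emph{SIAM Journal on Computing}, 47(3).
\end{list}

\end{document}
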